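# Non-Local Priors for Large Chain Event Graphs: Uniform Bayes Factor Expansions and Exact Recovery of Stages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Collazo and Smith (2016) studied Bayes factors between Chain Event Graphs on a fixed event tree. We let the tree grow. We consider one level of a stratified tree, with $N$ situations, $n$ units, a fixed number of outcomes and symmetric Dirichlet base priors. When empirical frequencies are bounded away from zero, we prove a finite-sample expansion of the Bayes factor between any two stagings, under local priors and Euclidean full product non-local priors. Its constants do not depend on $N$ or $n$, and it contains a term governed by the logarithmic capacity of the simplex. Under positivity, balance and separation conditions, it yields the first-order learning rate of the posterior and a sharp limit, of order $\ln n$, on the tree sizes for which consistency is guaranteed. We then show that greedy search with pairwise moment priors of increasing order recovers the true staging with probability at least $1-2/n$ whenever $m\delta^2\ge C\ln n$. Here $m$ is the smallest visit count and $\delta$ is the Hellinger separation of the true stages. This needs no positivity and no bound on the number or sizes of stages. It is optimal up to a constant when $N$ is at least a fixed power of $n$.

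**Keywords:** chain event graph, Bayes factor, non-local prior, logarithmic capacity, agglomerative clustering, exact recovery.

## 1 Introduction

Many discrete processes have independences that hold in some contexts and fail in others. A Chain Event Graph (CEG) records these by grouping the situations of an event tree into stages with a common conditional distribution (Smith and Anderson (2008)). The number of situations is exponential in the number of variables, so a CEG is usually selected by a heuristic. The standard one is the agglomerative hierarchical clustering (AHC) algorithm of Freeman and Smith (2011). Recent alternatives include those of Strong and Smith (2022) and Shoaib et al. (2026).

Collazo and Smith (2016) adapted the non-local priors (NLPs) of Johnson and Rossell (2010) to this search. Their Theorem 1 describes the Bayes factor for one merger under Dirichlet local priors. Their Theorems 2 and 3 show, without a rate, that full product NLPs (fp-NLPs) reject a CEG with a redundant stage. For use with AHC they recommend pairwise moment NLPs (pm-NLPs). All their limits keep the tree fixed, although the last level of their larger example has 540 situations.

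The closest later theory concerns other models. Rossell and Telesca (2017) give Bayes factor rates for NLPs in regular models of fixed dimension. Growing dimension has been treated in linear regression (Johnson and Rossell (2012); Shin et al. (2018)), and we borrow from the latter paper the idea of strengthening an NLP as the model space grows. Fúquene et al. (2019) use products of distances for mixtures with a bounded number of components. Cremaschi et al. (2023) build such priors from Coulomb gases, and Xie and Xu (2020) bound the normalising constants of some milder repulsive priors. We know of no published analysis of NLPs on growing event trees.

We improve the asymptotic theorems of Collazo and Smith in three ways, in the setting of Section 2.

- Theorem 1 replaces their limit for one merger by a finite-sample bound for any two stagings. It covers local priors and Euclidean fp-NLPs, has a pm-NLP version, and is uniform in the size of the tree. It assumes that empirical frequencies stay away from zero.
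- Theorem 2 gives the rate at which the whole posterior concentrates, and a matching condition for failure. It assumes positive probabilities, roughly balanced visits and well separated stages.
- Theorem 3 shows that AHC with pm-NLPs of a suitable order recovers the true staging under a separation condition alone. With equal visits and fixed separation it handles order $n/\ln n$ situations. By Theorem 4 no method handles a larger order.

Section 2 fixes the notation and Section 3 states the results. Section 4 works through two examples, and Section 5 discusses what remains open. The longer proofs are in the appendices.

## 2 Chain Event Graphs and Their Scores

### 2.1 Staging One Level of a Tree

Take a stratified event tree with a fixed variable order, in which only situations belonging to the same variable may be merged. The likelihood and the priors below factorise over levels, so we study one level. It has situations $1,\dots,N$, where $N\ge2$, each with $L\ge2$ edges.

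We condition on the numbers $n_s\ge1$ of units reaching the situations. The edge counts $y_s$ are then independent multinomial vectors with sizes $n_s$ and true probabilities $\theta_s$ in the simplex $\Delta$. Put
$$n=\sum_s n_s,\qquad m=\min_s n_s,\qquad \lambda=\frac{\ln n}{m}.$$
For $0<\eta<1/L$, let $\Delta_\eta$ be the set of vectors in $\Delta$ whose coordinates are all at least $\eta$.

A *staging* $U$ is a partition of the situations. The true staging $U^\dagger$ groups together exactly those with equal $\theta_s$. A set $v$ is *pure* if it lies within one true stage, and $\theta_v$ then denotes its common probability vector. Thus $U$ refines $U^\dagger$ when all its stages are pure.

We write $d$ for Euclidean distance, $d_H(p,q)=d(\sqrt p,\sqrt q)$ for Hellinger distance, and $\mathrm{KL}$ for Kullback–Leibler divergence. Both distances are at most $\sqrt2$ on $\Delta$, and
$$d\le 2d_H,\qquad d_H^2\le \mathrm{KL}.\tag{1}$$
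The *separation* $\delta$ is the minimum of $1$ and the distances between distinct true vectors. Distances are Euclidean unless stated otherwise.

### 2.2 Conjugate Learning

For a set $u$ of situations put
$$x_u=\sum_{s\in u}y_s,\qquad n_u=\sum_{s\in u}n_s,\qquad p_u=x_u/n_u,\qquad \ell_u=\sum_jx_{uj}\ln p_{uj}.$$
The maximised log-likelihood of $U$ is $\ell(U)=\sum_{u\in U}\ell_u$. For disjoint $u,v$ let $h_{uv}=\min(n_u,n_v)$. The loss from merging them is
$$G_{uv}=\ell_u+\ell_v-\ell_{u\cup v}=\min_\pi\{n_u\mathrm{KL}(p_u\|\pi)+n_v\mathrm{KL}(p_v\|\pi)\}\ge\tfrac12h_{uv}\,d_H(p_u,p_v)^2.\tag{2}$$

The local prior gives the stages independent laws $P_u=\mathrm{Dirichlet}(\alpha_u,\dots,\alpha_u)$. We assume that $\alpha_u$ depends only on $u$ and that, for a fixed $A\ge2$,
$$1/(AN)\le\alpha_u\le A.$$
This covers a constant $\alpha_u$. It also covers the choice $\alpha_u=\bar\alpha|u|/(NL)$ of Collazo and Smith (2016), with $\bar\alpha$ fixed. The marginal likelihood of a stage is $M_u=\int\prod_j\pi_j^{x_{uj}}\,dP_u(\pi)$.

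### 2.3 Model Selection Using Non-Local Priors

All stagings have equal prior probability, and $\mathrm{lpBF}(U,U')$ denotes the log posterior odds of $U$ against $U'$.

The fp-NLP of order $\rho$ multiplies the local prior by $\prod_{\{u,v\}\subset U}d(\pi_u,\pi_v)^{2\rho}$ and renormalises. Let $K(U)$ and $K^*(U)$ be the means of this product under the local prior and the local posterior. Then
$$p(x\mid U)=\frac{K^*(U)}{K(U)}\prod_{u\in U}M_u.\tag{3}$$
We allow any real $\rho\ge0$, so that $\rho=0$ is the local prior.

The pm-NLP compares $U$ with the staging $U'$ that merges two of its stages $u,v$. It uses only the distance between those two, so
$$\mathrm{lpBF}(U,U')=\ln\frac{M_uM_v}{M_{u\cup v}}+\ln\frac{K^*(\{u,v\})}{K(\{u,v\})}.\tag{4}$$
AHC starts from singletons. It merges a pair minimising (4) while that minimum is negative, and then stops.

Throughout, $C$ denotes a positive constant that may change between occurrences. It depends at most on $L,A,\eta,\rho$, and $C_\varepsilon$ may also depend on $\varepsilon$.

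## 3 Using Non-Local Priors on Large Trees

We estimate the three parts of (3) in turn. The first lemma collects standard facts in the uniform form that we need. Here $\|\cdot\|_q$ is the $L^q$ norm under the local posterior.

**Lemma 1.** *Let $q\ge1$.*

*(i) For any data, and with $C$ depending only on $L$ and $A$,*
$$-C\ln n\le\ln M_u-\ell_u\le0,\qquad \|d_H(\pi_u,p_u)\|_q\le C\sqrt{(q+\ln n)/n_u}.$$

*(ii) If $p_u\in\Delta_{\eta/2}$, then*
$$\Big|\ln M_u-\ell_u+\frac{L-1}2\ln n_u\Big|\le C\ln N,\qquad \|d(\pi_u,p_u)\|_q\le C\sqrt{q/n_u},$$
*and every ball of radius $t/\sqrt{n_u}$ has posterior probability at most $Ct$.*

*Proof.* See Appendix A.

The posterior cannot resolve distances below $h_{uv}^{-1/2}$. We therefore define
$$e_{uv}=d(p_u,p_v)+h_{uv}^{-1/2}.$$
Call a pair *close* if $d(p_u,p_v)<N^3h_{uv}^{-1/2}$, and let $j(U)$ count the close pairs in $U$.

**Lemma 2.** *Let $U$ be a family of disjoint sets of situations with every $p_u\in\Delta_{\eta/2}$. Then*
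$$K^*(U)\le\prod_{\{u,v\}\subset U}\big(d(p_u,p_v)+CNh_{uv}^{-1/2}\big)^{2\rho},\tag{5}$$
$$\Big|\ln K^*(U)-2\rho\sum_{\{u,v\}\subset U}\ln e_{uv}\Big|\le C(1+j(U))\ln N.\tag{6}$$

*Proof.* See Appendix B.

On a fixed tree $K(U)$ is a constant and plays no part in the limit. On a large tree it matters. Define the logarithmic capacity $\kappa$ of $\Delta$ by
$$\ln\kappa=\max_\mu\iint\ln d(x,x')\,d\mu(x)\,d\mu(x'),$$
where $\mu$ ranges over probability measures on $\Delta$. The capacity of a segment is a quarter of its length (Saff and Totik (1997)), so $\kappa=\sqrt2/4$ when $L=2$.

**Lemma 3.** *Let $\pi_1,\pi_2,\dots$ be independent symmetric Dirichlet vectors with possibly different parameters in $[1/(AN),A]$. Put $K_k=\mathbb E\prod_{i<j\le k}d(\pi_i,\pi_j)^{2\rho}$. For every $\varepsilon>0$ and $k\ge0$,*
$$|\ln K_{k+1}-\ln K_k-2\rho k\ln\kappa|\le\varepsilon k+C_\varepsilon\ln N.$$

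*Proof.* See Appendix C.

For $L=2$ and equal parameters, this can be read from Selberg's integral (Forrester and Warnaar (2008)). Our proof adapts classical arguments on Fekete points (Saff and Totik (1997)) and on large deviations of log-gases (Ben Arous and Guionnet (1997)). It allows any $L$ and unequal, vanishing parameters.

The three lemmas lead to the following non-local version of the criterion of Schwarz (1978):
$$S(U)=\ell(U)-\frac{L-1}2\sum_{u\in U}\ln n_u+2\rho\sum_{\{u,v\}\subset U}\ln\frac{e_{uv}}{\kappa}.$$

**Theorem 1.** *Take any $N$, any data, and two distinct stagings $U,U'$ all of whose stages satisfy $p_u\in\Delta_{\eta/2}$. Let $b$ be the number of stages belonging to exactly one of them, and let $\bar k=\max(|U|,|U'|)$. Under the fp-NLP, for every $\varepsilon>0$,*
$$\big|\mathrm{lpBF}(U,U')-S(U)+S(U')\big|\le\varepsilon b\bar k+C_\varepsilon\big(b+j(U)+j(U')\big)\ln N.\tag{7}$$
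*If $U'$ merges the stages $u,v$ of $U$, then under the pm-NLP*
$$\Big|\mathrm{lpBF}(U,U')-G_{uv}+\frac{L-1}2\ln h_{uv}-2\rho\ln e_{uv}\Big|\le C\ln N.\tag{8}$$

*Proof.* In (3), the factors $M_u$ of common stages cancel. Apply Lemma 1(ii) to the other $b$ factors, and apply (6) to both posterior constants. To compare the prior constants, remove the stages of $U\setminus U'$ one at a time and then add those of $U'\setminus U$. Lemma 3 applies at each of these $b$ steps. Its main terms sum to $2\rho\{\binom{|U'|}2-\binom{|U|}2\}\ln\kappa$. This proves (7).

For (8), apply the same lemmas to (4) with the family $\{u,v\}$, and note that $h_{uv}/2\le n_un_v/(n_u+n_v)\le h_{uv}$. ∎

The theorem is deterministic and does not require the stagings to be nested. It covers equal stage probabilities, unequal ones, and the transition between them. On a fixed tree its error is bounded, which gives the following rates.

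**Corollary 1.** *Fix the tree. Let units be sampled independently, with positive visit probabilities $\phi_s$ and positive $\theta_{sj}$, and use the fp-NLP.*

*(i) If $U$ refines $U^\dagger$ and cuts each true stage $u$ into $q_u$ parts, then*
$$\mathrm{lpBF}(U,U^\dagger)=-\sum_{u\in U^\dagger}\Big\{\frac{L-1}2(q_u-1)+\rho\binom{q_u}2\Big\}\ln n+O_P(1).$$

*(ii) Otherwise $\mathrm{lpBF}(U,U^\dagger)=-nB+O_P(\sqrt n)$. Here $B=\sum_{u\in U}\sum_{s\in u}\phi_s\mathrm{KL}(\theta_s\|\bar\theta_u)>0$, and $\bar\theta_u$ is the $\phi$-weighted mean of the $\theta_s$ in $u$.*

*Almost surely the two remainders are $O(\ln\ln n)$ and $O(\sqrt{n\ln\ln n})$ respectively.*

*Proof.* The cell frequencies have errors $O_P(n^{-1/2})$, and $\ell(U)/n$ is a smooth function of them. All other terms of $S$ are $O(\ln n)$, which gives (ii).

In (i), $\ell(U)-\ell(U^\dagger)$ is a sum of terms $n_v\mathrm{KL}(p_v\|p_u)$ with $v\subset u$, each $O_P(1)$. For parts $v,w$ of one true stage, $1\le\sqrt n\,e_{vw}=O_P(1)$. Every other $e_{vw}$ has a positive limit. The almost sure versions follow in the same way from the law of the iterated logarithm. ∎

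With $\rho=0$ and one merger, (8) gives the leading terms in Theorem 1 of Collazo and Smith (2016). The term $G_{uv}$ carries sampling fluctuations that their display omits. Their constant $B$ is a weighted sum of divergences, so it cannot be negative as their Corollary 2 asserts. For Euclidean distance, Corollary 1 also supplies the rate in their Theorem 3.

We now let the tree grow and consider all competing stagings together. Let $k=|U^\dagger|$, let $\sigma$ be the size of the largest true stage, and put
$$T=k+\sigma+\ln n,\qquad \mathcal R=\frac{1-p(U^\dagger\mid x)}{p(U^\dagger\mid x)}.$$
For a true stage $u$ define
$$\Lambda_u=2\rho\sum_{u'\in U^\dagger\setminus\{u\}}\ln\frac{d(\theta_u,\theta_{u'})}\kappa-\Big(\rho+\frac{L-1}2\Big)\ln n,\qquad \Lambda=\max_{u\in U^\dagger,\ |u|\ge2}\big(\Lambda_u+|u|\ln2\big).$$

**Theorem 2.** *Consider a sequence of problems with $n\to\infty$ and $L,A,\eta,\rho$ fixed, such that*
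$$\theta_s\in\Delta_\eta\ \text{ for all }s,\qquad m\ge n/N^A,\qquad \frac{m\delta^2}{N^6\ln n}\to\infty.\tag{9}$$
*Use the fp-NLP. If $\sigma=1$, then $p(U^\dagger\mid x)\to1$ in probability. If $\sigma\ge2$, the following hold.*

*(i) Uniformly over true stages $u$ and stagings $U$ obtained from $U^\dagger$ by cutting $u$ in two, $\mathrm{lpBF}(U,U^\dagger)\ge\Lambda_u-o_P(T)$. Moreover $\ln\mathcal R\ge\Lambda-o_P(T)$.*

*(ii) If $\limsup\Lambda/T<0$, then $\ln\mathcal R=\Lambda+o_P(T)$.*

*Hence $p(U^\dagger\mid x)$ tends in probability to $1$ if $\limsup\Lambda/T<0$, and to $0$ if $\liminf\Lambda/T>0$.*

*Proof.* See Appendices D and E.

The sum in $\Lambda_u$ is bounded on a fixed tree. It is positive when the geometric mean of the distances from $\theta_u$ to the other stages exceeds $\kappa$. In that case it rewards cutting $u$, and with enough stages this reward outweighs the usual penalty. Taking the worst true model gives a sharp limit on the size of the tree.

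**Corollary 2.** *Put*
$$\gamma=\max\Big\{\ln2,\ 2\rho\ln\frac{\sqrt2(1-L\eta)}\kappa\Big\},\qquad N^*=\frac{2\rho+L-1}{2\gamma}\ln n.$$
*If $\limsup N/N^*<1$, then $p(U^\dagger\mid x)\to1$ in probability for every sequence satisfying (9). If $\liminf N/N^*>1$ and $N\le n^{1/12}$, then $p(U^\dagger\mid x)\to0$ in probability for some such sequence.*

*Proof.* See Appendix F.

For binary variables the local prior has $N^*\approx0.72\ln n$. If $\eta\le0.1$, every fp-NLP with $\rho\ge1$ has $N^*<0.65\ln n$. So its faster learning on fixed trees comes with a smaller range of guaranteed consistency.

The pm-NLP has no term in (8) that accumulates over the other stages. We can therefore raise its order as stages become heavier.

**Definition 1 (Count-Weighted pm-NLP).** Suppose $\lambda<1$ and fix $\tau>0$. The count-weighted pm-NLP scores the pair $u,v$ by (4) with the order
$$\rho_{uv}=\Big\lceil\frac{\tau\lambda h_{uv}}{\ln(1/\lambda)}\Big\rceil.$$

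This order uses only the visit counts, on which we have conditioned. It requires no knowledge of $k$, $\sigma$ or $\delta$.

**Theorem 3.** *Use either Euclidean or Hellinger distance, both in the prior and in the definition of $\delta$. There is $\tau_0=\tau_0(L,A)$ such that each $\tau\ge\tau_0$ admits a constant $C_1=C_1(L,A,\tau)$ with the following property. For any $N$, any visit counts and any $\theta_1,\dots,\theta_N\in\Delta$ satisfying*
$$m\delta^2\ge C_1\ln n,$$
*AHC with the count-weighted pm-NLP returns $U^\dagger$ with probability at least $1-2/n$.*

*Proof.* See Appendices D and G.

Edge probabilities may be zero here, and visits may be arbitrarily unbalanced. The next bound, proved by a standard testing argument, shows how little room is left.

**Theorem 4.** *Let $N\ge3$ and $n_s=m$ for all $s$. Take any $\theta,\theta'\in\Delta$ with $0<\delta=d_H(\theta,\theta')\le1$. For every selection procedure there is a true model with two stages, having vectors $\theta$ and $\theta'$, under which the procedure returns $U^\dagger$ with probability at most*
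$$\exp\{-(N-2)e^{-2m\delta^2}/4\}.$$

*Proof.* See Appendix H.

This bound tends to zero when $N\to\infty$ and $m\delta^2\le\frac14\ln N$. The Hellinger condition in Theorem 3 is therefore optimal up to a constant whenever $N$ is at least a fixed power of $n$.

## 4 Two Examples of the Thresholds

Both examples have a binary response and equal visit counts.

### 4.1 Evenly Spread Risks

Let the response depend on a covariate with $k\ge2$ values and be independent of a further binary covariate, given the first. There are then $k$ true stages of size two. Let their risks be equally spaced over a fixed closed interval of length $D$ inside $(0,1)$. Condition (9) holds for $k\le n^{1/10}$.

The sum in $\Lambda_u$ is largest at an end of the interval, where
$$\sum_{i=1}^{k-1}\ln\frac{4Di}{k-1}=k\ln\frac{4D}e+O(\ln k).$$
Hence $\Lambda=2\rho k\ln(4D/e)-(\rho+\frac12)\ln n+O(\ln k)$.

Take $\rho>0$. If $D<e/4$, the fp-NLP is consistent throughout this range, and the odds against the truth fall exponentially in $k$. If $D>e/4$, there is a sharp threshold at
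$$k=\frac{2\rho+1}{4\rho\ln(4D/e)}\ln n.$$
For $D=0.9$ and $\rho=1$ this is about $2.67\ln n$. Thus at $k\sim3\ln n$ the local prior is consistent, while the fp-NLP gives the truth vanishing probability. By Theorem 2(i) the truth is not even the posterior mode, so an exhaustive search would not help. Theorem 3 applies for $k$ up to a constant multiple of $(n/\ln n)^{1/3}$.

### 4.2 Three Risk Classes in a Growing Tree

The prison example of Collazo and Smith (2016) has risks of 30%, 3% and 0.1%. Keep these three stages and let $N$ grow.

For $N\le n^{1/8}$, Theorem 2 applies with $\Lambda=\sigma\ln2-(\rho+\frac12)\ln n+O(1)$. The threshold for posterior consistency is therefore $\sigma=(\rho+\frac12)\log_2n$. Concentration of the posterior asks more than a correct search result, and the latter remains possible on much larger trees. Theorem 3 recovers the three classes for $N\le cn/\ln n$, with $c>0$ a small constant. By Theorem 4, no procedure does so uniformly over true models once $N$ exceeds a large multiple of $n/\ln n$, even if only two of the risks occur.

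## 5 Conclusions

On a fixed tree, full product and pairwise moment priors both speed up the rejection of redundant stages. On a growing tree they behave differently. The normalising constant of the fp-NLP can make it favour redundant stages, and Theorem 2 determines when this happens. The pm-NLP avoids this effect, and a suitable order lets AHC reach the optimal order of tree size.

Some questions remain. Theorem 2 does not decide the boundary case $\Lambda=o(T)$, and we have not optimised the power of $N$ in (9). The constants in Theorem 3 are conservative, so $\tau$ would need calibration before practical use. That theorem also requires every situation to be visited often enough. Partial recovery when some situations are almost empty is not treated here.

## Appendix A: Proof of Lemma 1

Stirling's formula gives $\ln\Gamma(x+a)=(x+a-\frac12)\ln x-x+O(1)$ uniformly for $x\ge1$ and $0<a\le LA$. In the same range $\ln\Gamma(a)=-\ln a+O(1)$. With $J=\{j:x_{uj}\ge1\}$, the Dirichlet integral is therefore
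$$\ln M_u=\ell_u+(\alpha_u-\tfrac12)\sum_{j\in J}\ln x_{uj}-(L\alpha_u-\tfrac12)\ln n_u+(|J|-1)\ln\alpha_u+O(1).\tag{10}$$
Since $2\le N\le n$, this gives the lower bound in (i). The upper bound holds because $M_u$ is an average of likelihoods.

The likelihood at $\pi$ is $\exp\{\ell_u-n_u\mathrm{KL}(p_u\|\pi)\}$. By (1), the posterior probability of $\{n_ud_H(\pi_u,p_u)^2>C\ln n+t\}$ is at most $e^{-t}$. The moment bound in (i) follows.

Now let $p_u\in\Delta_{\eta/2}$. Then $|J|=L$ and $\ln x_{uj}=\ln n_u+O(1)$, so (10) gives the first claim of (ii).

Each coordinate of $\pi_u$ has a $\mathrm{Beta}(a,a')$ law with $a,a'\ge1$ and $a+a'\ge n_u$. Its mean is within $C/n_u$ of $p_{uj}$, and its variance is at least $1/(Cn_u)$. This law is sub-Gaussian with variance proxy $1/\{4(a+a'+1)\}$ (Marchal and Arbel (2017)), which gives the moment bound.

The law is also log-concave. A log-concave density on the line is at most the reciprocal of its standard deviation (Lovász and Vempala (2007), Lemma 5.5). Applying this to one coordinate gives the bound on balls. ∎

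## Appendix B: Proof of Lemma 2

We may assume $\rho>0$ and $|U|\ge2$. There are at most $N^2$ pairs. With $q=\max(1,2\rho N^2)$, Hölder's inequality gives $K^*(U)\le\prod\|d(\pi_u,\pi_v)\|_q^{2\rho}$. The triangle inequality and Lemma 1(ii) then give (5).

For the lower bound, consider the event that for all stages and all pairs
$$d(\pi_u,p_u)\le C_0Nn_u^{-1/2},\qquad d(\pi_u,\pi_v)\ge (C_0N^2)^{-1}h_{uv}^{-1/2}.$$
By Markov's inequality, each condition of the first kind fails with probability at most $C/(C_0N)$. Each of the second kind fails with probability at most $C/(C_0N^2)$, by the bound on balls applied to the lighter stage given the other. For large $C_0$, the event thus has posterior probability at least $1/2$. On it,
$$d(\pi_u,\pi_v)\ge\max\big\{d(p_u,p_v)-2C_0Nh_{uv}^{-1/2},\ (C_0N^2)^{-1}h_{uv}^{-1/2}\big\}.$$

Divide this lower bound, and the bracket in (5), by $e_{uv}$. For every pair both ratios lie between $1/(CN^3)$ and $CN$. For a pair that is not close, they also equal $1+O(N^{-2})$, so their logarithms are $O(N^{-2})$. Summing the logarithms over all pairs gives (6). ∎

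## Appendix C: Proof of Lemma 3

We may assume $\rho>0$. Write
$$W=\ln\kappa,\qquad V_\mu(z)=\int\ln d(z,x)\,d\mu(x),\qquad I(\mu)=\int V_\mu\,d\mu.$$
The continuous kernels $\ln(d+t)$ decrease to $\ln d$ as $t\downarrow0$. Hence $I(\mu)$ is upper semicontinuous for weak convergence, and $V_\mu(z)$ is jointly upper semicontinuous in $(z,\mu)$. The maximum $W$ is therefore attained. It is finite because $I$ is finite at the uniform law. Let $P_0=\mathrm{Dirichlet}(A,\dots,A)$.

**Step 1: discrete energies.** For $x\in\Delta^k$ with $k\ge2$, put
$$\mathcal E_t(x)=\frac1{k(k-1)}\sum_{i\ne j}\ln\{d(x_i,x_j)+t\}.$$
Suppose that $k\to\infty$, that $0\le t_k\to0$, and that the empirical measures $\nu_k$ of the configurations converge to $\mu$. Comparing with a fixed $t>0$ and then letting $t\downarrow0$ gives
$$\limsup\mathcal E_{t_k}(x)\le I(\mu)\le W.\tag{11}$$

Consequently, for every $\varepsilon>0$ there are $t_0>0$ and $C_\varepsilon$ such that every finite configuration satisfies
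$$\sum_{i\ne j}\ln\{d(x_i,x_j)+t_0\}\le k(k-1)(W+\varepsilon)+C_\varepsilon.\tag{12}$$
Otherwise we could choose violations with $t_0\to0$ and $C_\varepsilon\to\infty$. Their sizes would tend to infinity, and a weakly convergent subsequence would contradict (11).

**Step 2: smoothing.** Let $Y$ be uniform on a closed $(L-1)$-dimensional ball in the relative interior of $\Delta$. For $0<t\le1/2$, let $\beta_{\mu,t}$ be the law of $(1-t)X+tY$, where $X\sim\mu$ is independent of $Y$. Write $\beta_{z,t}$ when $\mu$ is the point mass at $z$.

Each such $\beta$ has a bounded density and compact support in the interior. So $V_\beta$ is finite and continuous, and $\beta\le C_\beta P_0$ for some constant $C_\beta$. We claim that
$$\liminf_{t\to0}\int V_\mu\,d\beta_{z,t}\ge V_\mu(z),\qquad\liminf_{t\to0}I(\beta_{\mu,t})\ge I(\mu).\tag{13}$$

Let $Z$ be either $Y-z$ or $Y-Y'$, where $Y'$ is an independent copy of $Y$. Then $|Z|\le\sqrt2$ and $Z$ has a bounded density. For every vector $a$ parallel to $\Delta$,
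$$\mathbb E\ln|a+tZ|\ge\ln|a|-C.$$
Indeed, if $|a|\ge2\sqrt2\,t$ then $|a+tZ|\ge|a|/2$. Otherwise the left side is at least $\ln t-C$, because the logarithm is locally integrable.

Take $a=z-x$ for the first claim and $a=(1-t)(x-x')$ for the second. In each case the smoothed kernel minus the original kernel is bounded below, and tends to zero wherever the original is finite. Fatou's lemma gives (13) when the right sides are finite. Otherwise there is nothing to prove.

Now let $\mu$ maximise $I$. Differentiating $I((1-r)\mu+r\beta_{z,t})$ at $r=0$ gives $\int V_\mu\,d\beta_{z,t}\le W$. By (13), $V_\mu\le W$ everywhere on $\Delta$. Since $\int V_\mu\,d\mu=W$,
$$\max_{z\in\Delta}V_\mu(z)=W.\tag{14}$$

**Step 3: nearly optimal configurations.** Put $F_x(z)=\prod_{i\le k}d(z,x_i)^{2\rho}$. For any $\beta$ from Step 2, Jensen's inequality gives
$$\ln\int F_x\,dP_0\ge-\ln C_\beta+2\rho k\int V_\beta\,d\nu_k.\tag{15}$$
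We claim that for each $\varepsilon>0$ there are $\xi>0$ and $k_0$ such that $k\ge k_0$ and $\mathcal E_0(x)\ge W-\xi$ imply
$$\max_\Delta F_x\le e^{2\rho kW+\varepsilon k},\qquad\int F_x\,dP_0\ge e^{2\rho kW-\varepsilon k}.\tag{16}$$

If not, there are violations with $k\to\infty$, $\liminf\mathcal E_0(x)\ge W$ and $\nu_k\to\mu$. By (11), $\mu$ maximises $I$. Upper semicontinuity, compactness and (14) give $\limsup\max_\Delta V_{\nu_k}\le W$, so the first bound eventually holds.

By (13) and (14), some $\beta=\beta_{z,t}$ has $2\rho\int V_\mu\,d\beta\ge2\rho W-\varepsilon/2$. Also $\int V_\beta\,d\nu_k\to\int V_\beta\,d\mu=\int V_\mu\,d\beta$. Hence (15) eventually gives the second bound, a contradiction.

**Step 4: the ratio.** Let $P_i$ be the law of $\pi_i$. Comparing Dirichlet densities shows that $P_i\ge N^{-C}P_0$. Let $Q$ be the fp-NLP of the first $k$ vectors. Then
$$K_{k+1}/K_k=\mathbb E_{x\sim Q}\int F_x\,dP_{k+1}.$$
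From $F_x\le2^{\rho k}$, and from (15) with one fixed $\beta$, we get $|\ln(K_{k+1}/K_k)|\le C(k+\ln N)$. This proves the lemma for $k$ below any fixed multiple of $\ln N$.

For larger $k$, use (13) to choose $\beta$ with $I(\beta)\ge W-\xi/2$. Jensen's inequality gives
$$K_k\ge(C_\beta N^C)^{-k}\exp\{\rho k(k-1)(W-\xi/2)\}.$$
Therefore
$$Q(\mathcal E_0<W-\xi)\le(C_\beta N^C)^k\exp\{-\rho k(k-1)\xi/2\}.$$
For $k\ge C_\varepsilon\ln N$ this is at most $\min(\frac12,\,2^{-\rho k}e^{2\rho kW})$. Applying (16) on the complementary event yields
$$\tfrac12N^{-C}e^{2\rho kW-\varepsilon k}\le K_{k+1}/K_k\le2e^{2\rho kW+\varepsilon k}.\qquad∎$$

## Appendix D: Concentration of the Empirical Vectors

For a pure set $v$, the method of types gives
$$\mathbb P\{n_v\mathrm{KL}(p_v\|\theta_v)>t\}\le(n_v+1)^Le^{-t}$$
(Cover and Thomas (2006), Theorem 11.2.1). Let $\Omega$ be the event that
$$n_v\mathrm{KL}(p_v\|\theta_v)\le3L\ln n\quad\text{for every singleton and every true stage }v.\tag{17}$$
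There are at most $2n$ such sets, and each fails with probability at most $n^{-2}$. So $\mathbb P(\Omega)\ge1-2/n$.

On $\Omega$, convexity of the divergence and (1) show that every pure set satisfies
$$\mathrm{KL}(p_v\|\theta_v)\le3L\lambda,\qquad d(p_v,\theta_v)\le2d_H(p_v,\theta_v)\le2\sqrt{3L\lambda}.\tag{18}$$

## Appendix E: Proof of Theorem 2

Work on $\Omega$, with $n$ large. Since $N\le k\sigma\le T^2$, each of $\ln N$, $\ln(n/m)$ and $\ln\ln n$ is $O(\ln T)$. Put $\omega=CN\sqrt\lambda$ with $C$ large. By (9),
$$N^2\omega/\delta\to0,\qquad 2\ln\omega=-\ln n+O(\ln T).$$

By (18) and convexity, every set of situations has $p_v\in\Delta_{\eta/2}$. Pure sets $v,w$ from different true stages are not close, and
$$e_{vw}=d(\theta_v,\theta_w)\{1+O(\omega/\delta)\}.$$
Any product of at most $N^2$ such relative errors is $1+o(1)$.

**Lower bound.** Let $U$ cut $u$ into $v$ and $w$. Then $\ell(U)\ge\ell(U^\dagger)$, $n_vn_w/n_u\le n$ and $e_{vw}\ge n^{-1/2}$. Hence $S(U)-S(U^\dagger)\ge\Lambda_u-C$.

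In (7) we have $b=3$, $j(U)\le1$ and $j(U^\dagger)=0$. Since $\varepsilon$ is arbitrary, the error is $o(T)$, uniformly. There are $2^{|u|-1}-1\ge2^{|u|}/4$ such cuts of $u$. This proves (i).

**Stagings that do not refine $U^\dagger$.** Such a staging $U$ joins situations $s,s'$ from different true stages. Let $U_0$ be the staging into singletons. By (1), (2) and (18),
$$\ell(U)\le\ell(U_0)-G_{ss'}\le\ell(U_0)-m\delta^2/32.$$
By (17), $\ell(U^\dagger)\ge\ell(U_0)-3LN\ln n$. Since $n^{-1/2}\le e_{vw}\le3$ for all pairs, Theorem 1 with $\varepsilon=1$ gives
$$\mathrm{lpBF}(U,U^\dagger)\le-m\delta^2/32+CN^2\ln n.$$

There are at most $N^N$ stagings. Those considered here therefore contribute at most $e^{-m\delta^2/64}$ to $\mathcal R$. This settles the case $\sigma=1$. If $\sigma\ge2$, the contribution is at most $e^\Lambda$, because $\delta\ge n^{-1/2}$ implies $\Lambda\ge-CN\ln n$.

**Refinements: the non-local factor.** Let $U$ cut each true stage $u$ into $r_u+1$ parts, and put $r=\sum_ur_u\ge1$. We claim that for each small $\varepsilon>0$,
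$$\ln\frac{K^*(U)K(U^\dagger)}{K(U)K^*(U^\dagger)}\le\sum_ur_u\Big\{\Lambda_u+\frac{L-1}2\ln n+3\varepsilon k+C_\varepsilon\ln T\Big\}.\tag{19}$$
This is trivial for $\rho=0$, so let $\rho>0$. Lemma 2 gives
$$K^*(U)\le\prod_{\{v,w\}\subset U}\{d(\theta_v,\theta_w)+\omega\}^{2\rho},\qquad K^*(U^\dagger)\ge N^{-C}\prod_{\{u,u'\}\subset U^\dagger}d(\theta_u,\theta_{u'})^{2\rho}.$$
Call one part of each true stage *old* and the other $r$ parts *new*. Up to an overall factor $1+o(1)$, the pairs in the first product contribute as follows.

- Pairs of old parts cancel the second product.
- A new part of $u$, paired with all old parts, contributes $\omega^{2\rho}\prod_{u'\ne u}d(\theta_u,\theta_{u'})^{2\rho}$.
- Pairs of new parts contribute at most $C\exp\{\rho r(r-1)(\ln\kappa-g/2)\}$, where $g=-\ln(1-L\eta)>0$. This follows from (12) with $\varepsilon=g/2$, since $\omega\to0$ and $\Delta_\eta$ is a copy of $\Delta$ scaled by $e^{-g}$.

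The stagings $U$ and $U^\dagger$ differ in at most $3r$ stages. By Lemma 3,
$$\ln\frac{K(U)}{K(U^\dagger)}\ge\rho\{2kr+r(r-1)\}\ln\kappa-3r\{\varepsilon(k+r)+C_\varepsilon\ln N\}.$$
After subtraction, the coefficient of $r(r-1)$ is $3\varepsilon-\rho g/2$. This is non-positive for $\varepsilon\le\rho g/6$. The remaining terms give (19).

**Refinements: the local factor.** For a pure set $v$, put
$$\mathrm{LR}_v(\pi)=\prod_j(\pi_j/\theta_{vj})^{x_{vj}},\qquad\tilde M_v=\int\mathrm{LR}_v\,dP_v.$$
The local Bayes factor is $Z(U)=\prod_{v\in U}\tilde M_v/\prod_{u\in U^\dagger}\tilde M_u$, in which uncut stages cancel. By Lemma 1(ii), $\tilde M_u\ge N^{-C}n^{-(L-1)/2}$ on $\Omega$.

Let $B_v$ be the ball in $\Delta$ of radius $C\sqrt\lambda$ about $\theta_v$. On $\Omega$ it has posterior probability at least $1/2$, by (18) and Lemma 1(ii). Thus on $\Omega$
$$\tilde M_v\le X_v:=2\int_{B_v}\mathrm{LR}_v\,dP_v.$$
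Under the sampling distribution the $X_v$, $v\in U$, are independent, and $\mathbb E\,\mathrm{LR}_v(\pi)=1$. The prior densities are uniformly bounded on $\Delta_{\eta/2}\supset B_v$. Hence
$$\mathbb EX_v=2P_v(B_v)\le C\lambda^{(L-1)/2}\le T^Cn^{-(L-1)/2}.$$
At most $r$ stages are cut, so $\mathbb E[Z(U)1_\Omega]\le(T^Cn^{-(L-1)/2})^r$. Combining this with (19), for large $n$ and all refinements,
$$\mathbb E\big[e^{\mathrm{lpBF}(U,U^\dagger)}1_\Omega\big]\le\prod_u\exp\{r_u(\Lambda_u+4\varepsilon T)\}.$$

**Summation.** A stage $u$ has at most $(r_u+1)^{|u|}\le2^{r_u|u|}$ partitions into $r_u+1$ parts. Under the hypothesis of (ii), take $\varepsilon$ so small that eventually $\Lambda\le-5\varepsilon T$. Put $z=e^{\Lambda+4\varepsilon T}$, so that $kz\to0$.

The expected contribution to $\mathcal R1_\Omega$ of all proper refinements is at most $(1-z)^{-k}-1\le2kz$. By Markov's inequality, this contribution exceeds $e^{\Lambda+5\varepsilon T}$ with probability at most $2ke^{-\varepsilon T}\to0$. So $\mathcal R\le2e^{\Lambda+5\varepsilon T}$ with probability tending to one. Since $\varepsilon$ can be arbitrarily small, this and (i) prove (ii). ∎

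## Appendix F: Proof of Corollary 2

The diameter of $\Delta_\eta$ is $\sqrt2(1-L\eta)$, and $|u|+k-1\le N$ for every true stage. Hence $\Lambda\le\gamma(N-N^*)$ whenever $\sigma\ge2$. Also $T\le N+1+\ln n$. The first claim now follows from Theorem 2.

For the second, make the visit counts as equal as possible. If $\gamma=\ln2$, take a single true stage. Otherwise put one stage of size two at a vertex of $\Delta_\eta$. Place $N-2$ singleton stages on an edge leaving that vertex, at distances $i/N^2$ from its other end, for $0\le i\le N-3$.

In both cases $\delta\ge N^{-2}$, so $N\le n^{1/12}$ implies (9). In both cases $\Lambda=\gamma(N-N^*)+O(1)$, so $\liminf\Lambda/T>0$. ∎

## Appendix G: Proof of Theorem 3

In this appendix $C$ depends only on $L$ and $A$. Let $d_*$ be the chosen distance, so that $d/2\le d_*\le2d_H$. The hypothesis says that $\lambda\le\delta^2/C_1\le1/C_1$. Once $\tau$ is fixed, we can therefore make $\lambda$ and $\lambda/\delta^2$ as small as we wish. Work on $\Omega$.

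**Step 1: bounds for any pure pair.** Let $v,w$ be disjoint pure sets. Write $h=h_{vw}$ and $\rho=\rho_{vw}$, and let $Z_{vw}$ be their score (4). Since $\ln(1/\lambda)\le\ln n\le\lambda h$,
$$\tau\lambda h\le\rho\ln(1/\lambda)\le(\tau+1)\lambda h.\tag{20}$$
In particular $\rho\le\lambda h$ once $\lambda\le e^{-\tau-1}$. Lemma 1(i) and (18) then give
$$\|d_*(\pi_v,\theta_v)\|_{2\rho}+\|d_*(\pi_w,\theta_w)\|_{2\rho}\le C\sqrt\lambda,\tag{21}$$
$$|Z_{vw}-G_{vw}-\ln(K^*/K)|\le C\lambda h.\tag{22}$$

The prior mean of $d(\pi_v,\pi_w)^2$ is at least the total prior variance of $\pi_v$. This equals $(1-1/L)/(L\alpha_v+1)\ge1/C$. By Jensen's inequality,
$$C^{-\rho}\le K\le2^\rho.\tag{23}$$

**Step 2: wrong mergers have positive scores.** Suppose $\theta_v\ne\theta_w$. By (18), $d_*(p_v,p_w)\ge\delta/2$, so (2) gives $G_{vw}\ge h\delta^2/32$. By (21), $K^*\ge(\delta/2)^{2\rho}$. Hence
$$\ln(K^*/K)\ge\rho\ln(\delta^2/8)\ge-\rho\ln(1/\lambda).$$
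From (20) and (22), for large $C_1$,
$$Z_{vw}\ge h\{\delta^2/32-(C+\tau+1)\lambda\}>0.$$

**Step 3: some correct merger loses little likelihood.** Let a true stage $u$ be cut into at least two parts. We claim that two of the parts satisfy
$$G_{vw}\le C\lambda h_{vw}.\tag{24}$$
By (2), for any two parts,
$$G_{vw}\le n_v\mathrm{KL}(p_v\|\theta_u)+n_w\mathrm{KL}(p_w\|\theta_u).\tag{25}$$
If two parts have counts within a factor of two, (18) gives (24) at once.

Otherwise let $w$ be the heaviest part and $v$ the second heaviest, and put $z=u\setminus w$. The counts decrease geometrically, so $n_z\le2h<n_w$, where $h=n_v$. The first term of (25) is at most $3L\lambda h$. To bound the second, we use the fact that $w$ is a whole true stage with a light set removed.

Discard coordinates with $\theta_{uj}=0$, whose counts vanish. Let $\psi(t)=(1+t)\ln(1+t)-t$ for $t\ge-1$. For $a\subset u$ put $t_{aj}=p_{aj}/\theta_{uj}-1$, so that
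$$\mathrm{KL}(p_a\|\theta_u)=\sum_j\theta_{uj}\psi(t_{aj}).$$
The function $\Psi(t)=\psi(|t|)$ is even and convex, and vanishes at zero. Concavity of $\psi'$ gives $\Psi(2t)\le4\Psi(t)$. For $0\le t\le1$ we have $t^2/3\le\psi(t)\le\psi(-t)\le t^2$. Hence $\Psi\le\psi\le3\Psi$ on $[-1,\infty)$.

Now $t_{wj}=(n_u/n_w)t_{uj}-(n_z/n_w)t_{zj}$, with $n_u/n_w\le2$ and $n_z/n_w\le1$. Therefore
$$\Psi(t_{wj})\le8\Psi(t_{uj})+2(n_z/n_w)\Psi(t_{zj}).$$
Multiply by $n_w\theta_{uj}$ and sum over $j$. Using (17) for $u$ and (18) for $z$,
$$n_w\mathrm{KL}(p_w\|\theta_u)\le24\,n_u\mathrm{KL}(p_u\|\theta_u)+6\,n_z\mathrm{KL}(p_z\|\theta_u)\le72L\ln n+36L\lambda h.$$
As $\ln n\le\lambda h$, this proves (24).

**Step 4: that merger has a negative score.** For the pair in (24), inequality (21) gives $K^*\le(C\lambda)^\rho$. By (20) and (23), for small $\lambda$,
$$\ln(K^*/K)\le\rho\ln(C\lambda)\le-\tfrac12\rho\ln(1/\lambda)\le-\tfrac12\tau\lambda h.$$
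Then (22) and (24) give $Z_{vw}\le(C-\tau/2)\lambda h$. This is negative for $\tau\ge\tau_0(L,A)$.

**Step 5: the search.** The initial staging refines $U^\dagger$. At any proper refinement, some pair has a negative score by Step 4, so AHC continues. By Step 2 the pair it merges lies within one true stage, so the next staging again refines $U^\dagger$. The search therefore reaches $U^\dagger$, where Step 2 makes it stop. ∎

## Appendix H: Proof of Theorem 4

Give situations 1 and 2 the vectors $\theta$ and $\theta'$. Give each other situation one of these two vectors, independently and with equal probabilities. Recovering $U^\dagger$ is then the same as recovering all $N-2$ choices.

The posterior over these choices is a product. So the best possible average success probability is $(1-\epsilon)^{N-2}$, where $\epsilon$ is the Bayes error for one situation.

Let $f,f'$ be the two multinomial mass functions. By the Cauchy–Schwarz inequality,
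$$\epsilon=\tfrac12\sum\min(f,f')\ge\tfrac14\Big(\sum\sqrt{ff'}\Big)^2=\tfrac14(1-\delta^2/2)^{2m}\ge\tfrac14e^{-2m\delta^2}.$$
For any procedure, some assignment has success probability no greater than the average. ∎
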